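# A Computational Trichotomy for Tileable Block Structures in Heterogeneous Panel Data under the Planted Biclique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how accurately a polynomial-time method can recover the latent block structure of a panel regression. The coefficients take a bounded number of unknown, separated values. Covariates and errors are independent and identically distributed across cells, and the errors need not have moments. We consider all classes of block structures that are closed under taking sub-panels and can be tiled by homogeneous rectangles with subpolynomially many tiles per individual and per period. Rates are stated for an $n\times n$ panel, up to arbitrarily small powers of $n$. Exhaustive search always misclassifies at most a fraction $n^{-1}$ of the cells. In polynomial time we obtain $n^{-1}$, $n^{-3/4}$ or $n^{-1/2}$, according to which of two explicit patterns the class contains. Under the planted biclique conjecture, the last two rates are optimal for every class to which they apply. In particular, with boundedly many groups and unrestricted group-specific breaks, the minimax rate $n^{-1}$ is attainable in polynomial time if each individual changes group at most once. If two changes are allowed, the best polynomial-time rate under the conjecture is $n^{-3/4}$.

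**Keywords:** heterogeneous panel data; block structure; M-estimation; statistical–computational gap; planted biclique

**MSC:** 62H30; 62C20; 68Q17

## 1. Introduction

Regression coefficients in a panel may differ across individuals and change over time. When both happen, the cells of the panel fall into latent blocks, and each cell supplies a single observation about its block. Recovering the blocks requires pooling cells, but the sets to be pooled are unknown and there are exponentially many candidates. The accuracy that the data permit may therefore differ from the accuracy that can be computed.

Latent groups of individuals are studied by Bonhomme and Manresa [1] and Su et al. [2], and common breaks by Qian and Su [3]. Okui and Wang [4] give each group its own break dates. Lumsdaine et al. [5] and Wang et al. [6] let the memberships change at a common date. Cui and Li [7] consider an arbitrary partition of the cells and estimate it by M-estimation with two concave fusion penalties. Their guarantee is that the oracle estimator is a local minimizer of the criterion. This leaves open which block structures a computable estimator can recover, and how well.

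Related work on matrices answers this question for particular classes. Gao et al. [8] obtain minimax rates for biclustering by exhaustive least squares, and Chatterjee [9] gives general bounds for singular value thresholding. Ma and Wu [10] and Chen and Xu [11] study the computational barriers caused by small hidden submatrices. The closest positive result is that of Graf et al. [12]. They recover the level sets of a matrix that is monotone after unknown row and column permutations, in polynomial time and at the minimax rate up to logarithms. Their method, like those of [13,14], repeatedly narrows the region under study and relies on a latent ranking. General block structures have no such ranking. They do have an observed time order, which changes the computational problem.

In this paper, we classify all models that satisfy a tiling condition, assuming separated coefficients and independent observations (Theorem 4). The answer depends on two patterns. In a *relay*, individuals take turns, and each switches repeatedly away from a common coefficient during its single turn. In a *rotation*, the same individuals take turns over and over. In an $n\times n$ panel, the polynomial-time misclassification rate is at most about $n^{-1}$ without long relays, $n^{-3/4}$ with long relays but no long rotations, and $n^{-1/2}$ otherwise. The last two rates are optimal under the planted biclique conjecture of Brennan and Bresler [15]. For models closed under merging blocks, the characterization of the rate $n^{-1}$ needs no tiling condition (Theorem 5).

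The intermediate rate arises when changing memberships are combined with group-specific breaks, the combination that motivates [7]. Suppose that $\sqrt n$ cohorts, each of about $\sqrt n$ individuals, successively visit a second group for $\sqrt n$ periods. Suppose also that the two groups differ on slightly fewer than $n^{1/4}$ periods of each visit. Exhaustive search finds these cells, while row and column sums do not, and there are about $n^{5/4}$ of them. Our main technical result is that nothing worse can happen in a tileable model without long rotations.

Several tools come from earlier work. The recursion follows the general strategy of [12–14]. We cluster rows using a forbidden pattern, as in Alon et al. [16], and compare noisy rows as in Zhang et al. [17]. Undetected cells are counted with a theorem of Klazar [18]. The proof of Theorem 5 uses an induction similar to that of Atminas [19], who treats unordered graphs without induced matchings and their complements. The rate $n^{-1/2}$ comes from standard spectral and reduction arguments.

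## 2. Materials and Methods

### 2.1. Model Setting

We observe $(z_{it},y_{it})\in\mathbb R^P\times\mathbb R$, where $z_{it}=(1,x_{it}^\top)^\top$ and

$$y_{it}=z_{it}^\top\beta_{it}+\epsilon_{it},\qquad \beta_{it}=\alpha_{B_{it}},\qquad i=1,\dots,N;\ t=1,\dots,T. \tag{1}$$

The coefficients $\alpha_1,\dots,\alpha_L$ and the nonrandom *pattern* $B\in\{1,\dots,L\}^{N\times T}$ are unknown. The integers $P$ and $L\ge2$ are fixed, and some labels may be unused. Put $n=\max(N,T)$. Individuals are rows, periods are columns, and both are called *lines*.

A *sub-pattern* is obtained by choosing an increasing sequence of columns and any list of rows, in any order and with repetitions allowed. A *model* $\mathcal M$ is a set of patterns closed under taking sub-patterns.

A *rectangle* is a product $S\times I$ of arbitrary sets of rows and columns. An *interval* of $I$ is a set of consecutive elements of $I$. The *load* of a family of rectangles is the largest number of its members that meet one line. A *tiling* of $B$ is a partition into rectangles on each of which $B$ is constant. Let $w(B)$ be the smallest load of a tiling, and let $w_{\mathcal M}(m)$ be its maximum over patterns in $\mathcal M$ with at most $m$ rows and $m$ columns.

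**Definition 1.** *A model is* tileable *if $w_{\mathcal M}(m)=O(m^\eta)$ for every $\eta>0$.*

This condition puts no lower bound on group sizes or on the spacing of breaks. Section 3 verifies it for the usual group and break models.

**Definition 2.** *Fix labels $l\ne l'$. Let $e_0$ be the column with $k$ entries equal to $l$, and let $e_j$ be obtained by changing its $j$th entry to $l'$. With powers denoting repetition, the* relay *and the* rotation *of order $k$ are*

$$(e_1e_0)^k(e_2e_0)^k\cdots(e_ke_0)^k\qquad\text{and}\qquad(e_1e_2\cdots e_k)^k .$$

*A model* has relays *if it contains a relay of every order, and is* relay-free *otherwise. The same terms apply to rotations.*

Each of these patterns contains the lower orders of its own kind. A rotation of order $2k^2$ contains a relay of order $k$, as is seen by taking one column from each round. Hence a relay-free model is rotation-free.

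Fix an even, nonconstant, 1-Lipschitz loss $\rho:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, such as $1-e^{-u^2/2}$. Write $\Psi(\delta)=\mathbb E\rho(\epsilon_{it}+z_{it}^\top\delta)$. For fixed constants $C_0$ and $\Delta>0$, we assume the following.

**(A1).** The pairs $(z_{it},\epsilon_{it})$ are independent and identically distributed, $\mathbb E\|z_{it}\|\le C_0$, and $\|\alpha_l\|\le C_0$ for all $l$.

**(A2).** $\Psi(\alpha_l-\alpha_{l'})\ge\Psi(0)+2\Delta$ whenever $l\ne l'$.

**Remark 1.** *Assumption (A2) says that the M-estimation criterion separates the blocks. Suppose that the error is independent of the covariates and has a symmetric density that decreases strictly on $[0,\infty)$. Then $\Psi(\delta)>\Psi(0)$ unless $z_{it}^\top\delta=0$ almost surely. Thus normal, Student and Cauchy errors are covered.*

The lower bounds use one *reference design*. In it, $x_{it}$ is uniform on the unit ball, $\epsilon_{it}$ is an independent standard Laplace variable, and $\alpha_l=(lL^{-1}\log2,0,\dots,0)^\top$. We take $C_0\ge2$ and $\Delta$ small enough to include this design.

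Let $\operatorname{err}(\widehat B,B)$ be the number of misclassified cells, minimized over permutations of the labels. The risk $R_{N,T}(\widehat B)$ is the supremum of $\mathbb E\operatorname{err}(\widehat B,B)$ over the $N\times T$ patterns of $\mathcal M$ and all designs satisfying (A1) and (A2).

Let $\gamma_{\rm stat}(\mathcal M)$ be the infimum of those $\gamma\ge1$ for which some estimator has risk $O(n^\gamma)$. Define $\gamma_{\rm poly}(\mathcal M)$ in the same way for randomized polynomial-time estimators. We do not distinguish exponents below one, because a single unrestricted row already causes order $T$ errors. Real arithmetic, evaluation of $\rho$ and elementary functions, and uniform random draws have unit cost.

### 2.2. Proposed Estimator

Take a finite $\Delta/(2C_0)$-net $\Theta$ of the ball of radius $C_0$, and put $d=|\Theta|$. Replace each observation by its vector of losses,

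$$W_{it}=\big(\rho(y_{it}-z_{it}^\top\theta)\big)_{\theta\in\Theta}\in[0,1]^d .$$

Its mean is $\mu_{it}=\mu_{B_{it}}$, where $\mu_l(\theta)=\Psi(\alpha_l-\theta)$. Let $\theta_l$ be a net point nearest to $\alpha_l$. Since $\Psi$ is $C_0$-Lipschitz, (A2) gives

$$\Delta\le\mu_{l'}(\theta_l)-\mu_l(\theta_l)\le1\qquad(l'\ne l). \tag{2}$$

When a label $l$ has been attached to a rectangle, we call its cells with other labels *exceptions*. By (2), exceptions cannot cancel in coordinate $\theta_l$.

The estimator processes rectangles called *nodes*, starting with the whole panel. Each node is covered by almost homogeneous rectangles, called *leaves*, and by smaller nodes, called its *children*.

To keep the data independent of the choice of rectangles, each step uses up a few lines. Put $\pi=1/\log n$ and $\lambda=\log^2n$. Initially all lines are *live*. A *column draw* selects each live column independently with probability $\pi$. If $X_t\in[0,1]$ is a function of the live cells of column $t$, and $J$ is a set of live columns, we estimate

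$$\sum_{t\in J}\mathbb EX_t\qquad\text{by}\qquad \pi^{-1}\sum_{t\in J,\ t\text{ selected}}X_t. \tag{3}$$

At the end of the step, the selected columns cease to be live and are deleted from all unfinished rectangles, including children. A *row draw* is defined symmetrically. Vectors are treated coordinatewise, and empty rectangles are discarded.

### 2.3. Proposed Algorithm

Suppose that $\mathcal M$ contains no rotation of order $k\ge3$, and let $V=V(k,L)$ be the integer in Lemma A1. Fix $\eta\in(0,1)$ and a large integer $K$, and put

$$\zeta=K^{-k^2-5},\qquad M=\zeta^{-V},\qquad H=\lfloor2\log n/\log(K/2)\rfloor .$$

A *run* processes depths $0,\dots,H$. Each depth uses five draws, shared by all its nodes. A node with $a$ rows and $b$ columns is *abandoned* if $\min(a,b)<\log^5n$. Otherwise put $q=\lfloor b/(dK^2)\rfloor$, and keep $a,b,q$ fixed during the following steps.

To *trim* a rectangle, estimate its column sums of $\mu_{it}$ by (3). For each $\theta\in\Theta$, remove the $q$ columns with the largest estimates in coordinate $\theta$, or all columns if there are fewer than $q$.

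**Step 1 (column draw).** For distinct rows of the node, estimate

$$\Gamma_{ij}=\frac1{db}\sum_t\mu_{it}^\top\mu_{jt},$$

using $X_t=W_{it}^\top W_{jt}/d$. Call $i$ and $i'$ *similar* if $|\widehat\Gamma_{ij}-\widehat\Gamma_{i'j}|\le3\zeta$ for all $j\notin\{i,i'\}$. Repeatedly choose an unassigned row as a center, and form a *cluster* from it and all unassigned rows similar to it.

**Step 2 (row draw).** In each column, estimate the average of $\mu_{it}$ over each cluster. Round it to the grid $\{0,\zeta,\dots,1\}^d$, and call the resulting array $\widehat\mu$. Identical columns of $\widehat\mu$ form a *class*. Consider partitions of the node into rectangles whose sides are unions of clusters and unions of classes. Keep those that admit a grid-valued array $f$, constant on each rectangle, with

$$\sum_{i,t}|f_{it}-\widehat\mu_{it}|_\infty\le K\zeta ab. \tag{4}$$

By enumeration, choose one of least load. Its rectangles are the *pieces*.

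**Step 3 (row draw).** Trim each piece, and make the removed rectangle a child. Let $S\times I$ be what remains after the selected rows are deleted. If $|S|<a/K$ or $|I|<b/K$, make it a child. Otherwise apply Steps 4 and 5 to it.

**Step 4 (column draw).** Cut $I$ into consecutive *windows* $I_1,\dots,I_K$ whose sizes differ by at most one. For each $i\in S$ and each interval $J$ of a window, let $\widehat\Sigma(i,J)$ estimate $\sum_{t\in J}\mu_{it}$. Let $\widehat c$ be the coordinatewise median of the $K|S|$ vectors $\widehat\Sigma(i,I_j)/|I_j|$. *Flag* the pair $(i,j)$ if

$$\big|\widehat\Sigma(i,J)-|J|\widehat c\,\big|_\infty>3\lambda\sqrt{|J|}\quad\text{for some interval }J\subseteq I_j .$$

The rows with at least $Lk^2$ flags, together with $I$, form a child. For each $j$, the other rows flagged at $j$, together with $I_j$, form a child. Let $S_j$ consist of the rows in neither of these two children.

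**Step 5 (row draw).** Trim every $S_j\times I_j$. All the removed columns, together with $S$, form one child. The rest of each $S_j\times I_j$ is a leaf with value $\widehat c$.

A run is aborted if a node has more than $M$ clusters, or if the load of all its nodes exceeds $(H+1)n^{\eta/2}$. Perform $\lceil\log^2n\rceil$ runs with independent draws. Give two leaves the same label when their values are within $\Delta/2$ in the maximum norm. Each cell receives the label of any leaf containing it, and uncovered cells are labeled arbitrarily. If a run aborts, or the rule does not define at most $L$ labels consistently, output a constant pattern.

### 2.4. Asymptotic Properties

We begin with two benchmarks, exhaustive least squares and singular value thresholding. Constants in the following statements do not depend on $N$ or $T$.

**Theorem 1.** *Let $\mathcal M$ be tileable and $\eta>0$. Under (A1) and (A2), some estimator has risk $O(n^\eta(N+T))$, and some polynomial-time estimator has risk $O(n^{3/2+\eta})$.*

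**Theorem 2.** *Let $\mathcal M$ be tileable and rotation-free, and let $\eta\in(0,1)$. For a sufficiently large constant $K$, the proposed estimator uses $O(n^4)$ operations and, under (A1) and (A2), satisfies*

$$R_{N,T}(\widehat B)=O\big(n^\eta(N+T+N^{3/4}T^{1/2})\big).$$

*If $\mathcal M$ is also relay-free, the same estimator has risk $O(n^\eta(N+T))$.*

The lower bounds require the following form of the bipartite planted clique conjecture ([15], Conjecture 2.3).

**(PB).** Let $m_1,m_2\to\infty$, each bounded by a power of the other, and let $u\le m_1^{1/2-c}$ and $v\le m_2^{1/2-c}$ for a fixed $c>0$. No randomized polynomial-time test distinguishes the following two distributions with both error probabilities tending to zero. The first is an $m_1\times m_2$ matrix of independent fair bits. The second is such a matrix with a uniformly random $u\times v$ submatrix set to one.

**Theorem 3.** *Assume (PB), and let $\mathcal M$ be any model and $\eta>0$.*

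*(i) If $\mathcal M$ has relays and $T=\lfloor N^\kappa\rfloor$ for a fixed $\kappa>1/2$, no polynomial-time estimator has risk $O(n^{-\eta}N^{3/4}T^{1/2})$.*

*(ii) If $\mathcal M$ has rotations and $N=T$, no polynomial-time estimator has risk $O(n^{3/2-\eta})$.*

Theorems 1–3, with $\kappa=1$, immediately give the classification.

**Theorem 4.** *Under (A1) and (A2), every tileable model has $\gamma_{\rm stat}(\mathcal M)=1$. If (PB) holds, then*

$$\gamma_{\rm poly}(\mathcal M)=\begin{cases}1,&\text{if }\mathcal M\text{ is relay-free},\\ 5/4,&\text{if }\mathcal M\text{ has relays and is rotation-free},\\ 3/2,&\text{if }\mathcal M\text{ has rotations}.\end{cases}$$

*The three upper bounds hold without (PB).*

A model is *closed under merging* if it is preserved by every map of the label set into itself. This is natural when neither the order nor the distinctness of the block coefficients is part of the specification.

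**Theorem 5.** *Suppose that $L=2$ or that $\mathcal M$ is closed under merging. If $\mathcal M$ is relay-free, it is tileable. Consequently, under (A1), (A2) and (PB), such a model has $\gamma_{\rm poly}(\mathcal M)=1$ if and only if it is relay-free.*

The bounds carry over to the coefficients.

**Corollary 1.** *Assume (A1), and suppose that $\Psi(\delta)\ge\Psi(0)+c_0\|\delta\|^2$ for $\|\delta\|\le2C_0$, where $c_0>0$. On each block of an estimator $\widehat B$, minimize $\sum\rho(y_{it}-z_{it}^\top\theta)$ over an $n^{-2}$-net of polynomial size of the ball of radius $C_0$. For $n\ge2$, the resulting coefficients satisfy*

$$\mathbb E\sum_{i,t}\|\widehat\beta_{it}-\beta_{it}\|^2=O\big(\mathbb E\operatorname{err}(\widehat B,B)+\sqrt{NT\log n}\big).$$

Conversely, under the reference design, coefficient estimates can be rounded to the nearest $\alpha_l$. The lower bounds of Theorem 3 therefore apply to total squared error as well.

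## 3. Examples

**Example 1 (changing memberships and group-specific breaks).** Fix $G\ge2$ and $s\ge0$. The model $\mathcal S(G,s)$ consists of the patterns $B_{it}=A_{g_{it},t}$, where $A$ is an arbitrary $G\times T$ pattern and each membership path $t\mapsto g_{it}$ changes at most $s$ times.

This model is tileable. Split each membership spell into $O(\log 2T)$ dyadic intervals. For a dyadic interval $J$, a group $g$ and a label $l$, form a tile from the individuals that use $J$ for group $g$ and the periods $t\in J$ with $A_{gt}=l$. The load is $O(\log 2T)$.

It has no rotation of order $(G+1)(s+1)$. In such a rotation, the first $G+1$ individuals would all keep their groups throughout some round. Two of them would share a group and agree throughout that round, which is impossible.

For $s\ge2$ it has relays. Let the first group have constant label $l$, let the second alternate between $l'$ and $l$, and let the individuals visit the second group in turn. For $s\le1$ it is relay-free. Among $2G^2+1$ individuals, three have the same initial and final groups. The one with the middle moving date agrees in every period with one of the other two, so it is never the only exception.

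**Corollary 2.** *Consider $\mathcal S(G,s)$ under (A1) and (A2), with $N,T\ge10$, and let $\eta>0$.*

*(i) The minimax risk is at least $n/4$ and is $O(n^\eta(N+T))$.*

*(ii) If $s\le1$, this upper bound is attained in polynomial time.*

*(iii) If $s\ge2$, risk $O(n^\eta(N+T+N^{3/4}T^{1/2}))$ is attained in polynomial time. Under (PB), the factor $n^\eta$ cannot be replaced by $n^{-\eta}$ along $T=\lfloor N^\kappa\rfloor$, for any fixed $\kappa>0$.*

Thus, under (PB), a second move creates a polynomial gap exactly when $1/2<\kappa<3/2$.

**Example 2 (standard group and break models).** Fix the number of groups. Patterns with constant memberships, as in [4], or with boundedly many common regrouping dates, as in [5,6], have boundedly many distinct rows. They are therefore tileable and relay-free. Patterns with at most $s$ breaks per individual belong to $\mathcal S(L,s)$. They are relay-free because a row of a relay of order $k$ has at least $2k-1$ breaks.

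**Example 3 (latent rankings and sectors).** Suppose that every column is nondecreasing in one latent ranking of the individuals. Then no two rows contain both $e_1$ and $e_2$, so the model is relay-free. This includes the finitely valued matrices of [12], for which that paper has the sharper, logarithmic factor. Alternatively, suppose that each individual belongs to one of arbitrarily many sectors, and that in each period at most one sector has label 2 while all others have label 1. This model has rotations. In both cases, sorting the rows leaves boundedly many changes in each column, so the transposed dyadic construction proves tileability.

**Table 1.** Misclassified fractions for $N=T=n$, up to factors $n^\eta$. All entries are upper bounds. The last two polynomial-time entries are optimal under (PB).

| Model | Exhaustive search | Polynomial time |
|---|---|---|
| Boundedly many groups and common regrouping dates | $n^{-1}$ | $n^{-1}$ |
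| Boundedly many breaks per individual | $n^{-1}$ | $n^{-1}$ |
| One latent ranking | $n^{-1}$ | $n^{-1}$ |
| $\mathcal S(G,1)$ | $n^{-1}$ | $n^{-1}$ |
| $\mathcal S(G,s)$, $s\ge2$ | $n^{-1}$ | $n^{-3/4}$ |
| Sector shocks | $n^{-1}$ | $n^{-1/2}$ |

## 4. Discussion

For tileable models, and under (PB), the computational cost of two-dimensional heterogeneity is decided by two patterns. Group-specific breaks alone cause no polynomial loss of accuracy. Neither do boundedly many moves between groups with constant coefficients. Their combination does.

The results have limitations. The lower bounds are conditional, and the exponent $5/4$ uses rectangular instances of (PB), which we do not derive from the ordinary planted clique conjecture. They are worst-case bounds over designs and are proved with Laplace errors. The enumeration in Step 2 has a very large constant cost, so the algorithm establishes what is achievable and is not intended for direct use. Serial dependence, unrestricted individual effects, a growing number of coefficient values and vanishing separation are not covered.

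## Appendix A

We prove Theorems 1–3 and 5 and the two corollaries. In the upper bounds we may assume that $n$ is large.

### Appendix A.1. Proof of Theorem 1

We first turn any estimate $\widehat f$ of the array $\mu=(\mu_{it})$ into labels. Put $\tau=\Delta/10$. Let $E$ be the number of cells with $|\widehat f_{it}-\mu_{it}|_\infty>\tau$, so that $E\le\tau^{-2}\|\widehat f-\mu\|_F^2$. Fix a $\tau$-net of $[0,1]^d$ in the maximum norm. Among lists of at most $L$ net points that are pairwise more than $6\tau$ apart, choose one that maximizes the number of $\widehat f_{it}$ within $2\tau$ of the list. Label each cell by its nearest list point.

By (2), rounding the $\mu_l$ gives an admissible list that misses at most $E$ cells. Hence all but $2E$ cells are assigned to a point within $3\tau$ of their true mean. No two list points are this close to the same $\mu_l$, and no list point is this close to two of the $\mu_l$. Thus $\operatorname{err}\le2E$.

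Let $w=O(n^{\eta/2})$ be an integer bound for $w_{\mathcal M}(n)$. A tiling of load $w$ has at most $Nw$ tiles. It is specified by the labels of the tiles and by the tiles that meet each line. Consider the arrays obtained from patterns with $w(B)\le w$ by giving each label a value in $\{0,1/n,\dots,1\}^d$. They form a set $\mathcal F$ with $\log|\mathcal F|=O(w(N+T)\log n)$, and some $f^*\in\mathcal F$ has $\|f^*-\mu\|_F^2\le d$. The least squares fit to $W$ over $\mathcal F$ satisfies

$$\|\widehat f-\mu\|_F^2\le d+2Z\|\widehat f-f^*\|_F,\qquad Z=\max_{f\ne f^*}\frac{|\langle W-\mu,f-f^*\rangle|}{\|f-f^*\|_F}.$$

Hoeffding's inequality and a union bound give $\mathbb EZ^2=O(\log|\mathcal F|)$. This proves the first assertion.

For the second, each coordinate matrix $\mu(\theta)$ has nuclear norm at most $\sum_{\rm tiles}\sqrt{|S||I|}\le wn$. Also $\|W(\theta)-\mu(\theta)\|_{\rm op}\le C\sqrt n$ with probability at least $1-2e^{-n}$, because the entries are independent, centered and bounded ([20], Theorem 4.4.5). Soft-threshold the singular values of $W(\theta)$ at $C\sqrt n$. On this event, the result is within $2C\sqrt n$ of $\mu(\theta)$ in operator norm. By Weyl's inequality, its nuclear norm is at most that of $\mu(\theta)$. Its squared Frobenius error is therefore at most $4Cwn^{3/2}$. ∎

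### Appendix A.2. Combinatorial Lemmas

In this subsection, all rectangles lie in patterns of a model with no rotation of order $k\ge3$.

**Lemma A1.** *There is an integer $V=V(k,L)$ with the following properties, which also hold with rows and columns exchanged. A pattern with at most $m$ columns, $m\ge2$, has at most $m^V$ distinct rows. For $0<\zeta\le1/2$, a set of rows that pairwise differ in more than a fraction $\zeta$ of the columns has size at most $\zeta^{-V}$.*

*Proof.* A family of label-valued functions *shatters* a set if one can assign two distinct labels to each of its points so that every choice between them is realized. Natarajan's lemma [21] states that a family on $m$ points that shatters no set larger than $V_0$ has at most $(L^2m)^{V_0}$ members.

The rows cannot shatter $k^2$ columns with a common pair of labels, since this would produce a rotation. So they cannot shatter $L^2k^2$ columns. If the columns shatter $L^22^{k^2}$ rows, then $2^{k^2}$ of these rows share a pair of labels. Index them by the subsets of $\{1,\dots,k^2\}$, and for each $j$ choose a column that records membership of $j$. These $k^2$ columns are shattered with a common pair, a contradiction. Thus Natarajan's bound holds in both directions with $V_0=L^22^{k^2}$.

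Given $h\ge2$ separated rows, a union bound shows that $m=\lceil2\zeta^{-1}\log h\rceil$ independently sampled columns distinguish them all with positive probability. Hence $h\le(L^2m)^{V_0}$, which implies $h\le C\zeta^{-2V_0}$. Both claims follow for large $V$. ∎

**Lemma A2.** *Suppose that every column of a rectangle has at most $D$ exceptions, and cut its columns into $K$ consecutive windows. At most $LK^{k^2}k(2k^2D+1)$ rows have exceptions in $Lk^2$ or more windows.*

*Proof.* Each such row has the same exceptional label in some $k^2$ windows. Sort the rows into at most $LK^{k^2}$ types according to this label and these windows. Each row marks one column carrying that label in each of its $k^2$ windows.

Within a type of size $h$, join two rows if one has an exception in a column marked by the other. There are at most $k^2Dh$ edges. By Turán's theorem, there is an independent set of size at least $h/(2k^2D+1)$. Given $k$ independent rows, take from the $j$th window the column marked by row $j$ modulo $k$. This is a rotation. Hence $h<k(2k^2D+1)$. ∎

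We will use the following *scanning observation*. Given $k$ sets of periods, each of size at least $kr$, there are $k$ disjoint intervals, one for each set, such that each interval contains $r$ elements of its set. To see this, scan forward and cut as soon as an unserved set has collected $r$ elements since the previous cut. Serve that set and continue. Every other unserved set loses at most $r$ elements per cut.

**Lemma A3.** *Let $|S|\le a\le n$, $|I|\le b\le n$ and $\Lambda\ge1$. Suppose that every row of $S\times I$ has at most $\Lambda\sqrt{|J|}$ exceptions in every interval $J$ of $I$. For $D\ge1$, let $\nu(D)$ count the columns whose number of exceptions lies in $[D,2D)$. Then*

$$\nu(D)\le C\Lambda\sqrt{ab\log n/D}. \tag{5}$$

*If the model is relay-free, then also*

$$\nu(D)\le C\big(\Lambda\sqrt b+\Lambda^2a/D\big). \tag{6}$$

*Here $C$ depends only on the model.*

*Proof.* Keep each row independently with probability $1/(4D)$. The number $m$ of kept rows has mean at most $a/(4D)$. Each column counted by $\nu(D)$ has exactly one kept exception with probability at least $1/8$.

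Fix an exceptional label $l'$. Call a column *private* if it has exactly one kept exception and that exception has label $l'$. The corresponding row is its *owner*. It suffices to bound the expected number of private columns for each $l'$.

List the owners in time order. This word has no subsequence of the form $(1\,2\cdots k)^k$ on $k$ distinct letters, since that would be a rotation. Klazar's theorem [18] implies the following: a word on $m$ letters that avoids this form, and in which any $k$ consecutive letters are distinct, has length at most $C_km\log(2m)$.

Split our word greedily into maximal segments with at most $k$ distinct letters. Every segment but the last has exactly $k$. From each of these, pick a letter different from the previous $k-1$ picks. Klazar's theorem applied to the picks shows that there are at most $Cm\log n$ segments. The segments span disjoint intervals $J$ of $I$, and each has at most $k\Lambda\sqrt{|J|}$ private columns. By the Cauchy–Schwarz inequality, there are at most $C\Lambda\sqrt{bm\log n}$ private columns. Taking expectations gives (5).

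For (6), increase $k$ so that relays of order $k$ are excluded, and put $h=\lfloor k^2\Lambda^2\rfloor+1$. Suppose that $k$ rows each own at least $2k^2h$ private columns. The scanning observation gives them disjoint intervals, each containing $2kh$ private columns of its row. Cut each interval into $2k$ consecutive parts, each containing $h$ of these columns.

In any part $J$, the $k$ rows have at most $k\Lambda\sqrt{|J|}<|J|$ exceptions in total. So $J$ also contains a column with no exception in these rows. Taking a private column of the relevant row and an exception-free column from alternate parts produces a relay, a contradiction. Hence there are at most $k\Lambda\sqrt b+2k^2hm$ private columns, and (6) follows. ∎

### Appendix A.3. Proof of Theorem 2

In this proof, $C$ does not depend on $K$, and $n$ is large given $K$. The notation $\widetilde O$ hides powers of $\log n$ and constants that may depend on $K$.

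**Accuracy of the estimates.** The draws are independent of the data. Before a draw, a run has read only cells whose row or column is no longer live. Conditionally on its past, the live cells therefore retain their independent laws, and the sums to be estimated are fixed. By Hoeffding's inequality, the error in (3) exceeds $\lambda\sqrt{|J|}$ with probability at most $2e^{-2\log^2n}$. The abort rules ensure that only polynomially many sums are estimated. Outside an event of probability $O(n^{-2})$, all estimates in all runs have this accuracy. We work on this event and consider a node that is not abandoned.

**Step 1.** We have $|\widehat\Gamma_{ij}-\Gamma_{ij}|\le\lambda/\sqrt b\le\zeta$. Call two rows *close* if their labels differ in at most $\zeta b$ columns. Close rows are similar, so no two centers are close. By Lemma A1, there are at most $M$ clusters.

Call a row *isolated* if it is close to at most two others. At least a third of the isolated rows are pairwise not close, so there are at most $3M$ isolated rows.

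Let $i,i'$ be non-isolated rows in a cluster with center $c$. Choose $j\notin\{i,i',c\}$ close to $i$. Similarity to $c$ gives $|\Gamma_{ij}-\Gamma_{i'j}|\le8\zeta$. Extending the definition of $\Gamma$ to the diagonal, we obtain $\Gamma_{ii}-\Gamma_{i'i}\le9\zeta$. Adding the symmetric inequality yields

$$\frac1{db}\sum_t\|\mu_{it}-\mu_{i't}\|^2\le18\zeta .$$

By (2), the two rows differ in at most $C\zeta b$ columns. Choose a representative of each cluster, non-isolated if possible, and replace every row by its representative. The resulting pattern $B^*$ differs from $B$ in at most $C\zeta ab+3Mb\le C'\zeta ab$ cells of the node.

**Step 2.** Let $\mu^*$ be the mean array of $B^*$. The estimation errors of the cluster averages, summed over cells, are at most $\lambda b\sqrt{Ma}\le\zeta ab$. Consequently,

$$\sum_{i,t}|\widehat\mu_{it}-\mu^*_{it}|_\infty+\sum_{i,t}|\widehat\mu_{it}-\mu_{it}|_\infty\le C\zeta ab. \tag{7}$$

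In each class, choose the column minimizing $\sum_i|\widehat\mu_{it}-\mu_{it}^*|_\infty$, and copy that column of $B^*$ to the whole class. This does not increase the first sum in (7).

By Lemma A1, the resulting pattern comes from a member of $\mathcal M$ with at most $M$ rows and $M^V$ columns, by repeating and reordering lines. Pull back an optimal tiling of that member, and round its means to the grid. The tiles are products of unions of clusters and unions of classes, and (4) holds for large $K$. Hence the pieces selected by the algorithm have load at most $w_{\mathcal M}(M^V)$.

Attach to each piece the label $l$ for which $\mu_l$ is nearest to its value of $f$ in the maximum norm. Each exception has $|\mu_{it}-f_{it}|_\infty\ge\Delta/2$. By (4) and (7), the piece has at most $CK\zeta ab$ exceptions. We keep this label for the sub-rectangles formed in Steps 3–5.

**Step 3.** Trimming has the following property. If fewer than $q$ columns have more than $D$ exceptions, then the number of exceptions in every retained column is at most

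$$(D+2\lambda\sqrt a)/\Delta. \tag{8}$$

Indeed, by (2), a column with $e$ exceptions has a mean sum in coordinate $\theta_l$ that exceeds the exception-free value by between $\Delta e$ and $e$. One of the $q$ columns removed for this coordinate has $e\le D$, and its estimate is at least that of any retained column. Each estimate has error at most $\lambda\sqrt a$, which proves (8).

Taking $D=CK\zeta ab/q$ shows that every retained column has at most $CK^3\zeta a$ exceptions.

**Step 4.** By Lemma A2 and the choice of $\zeta$, the number of rows with exceptions in $Lk^2$ or more windows is at most

$$CK^{k^2}(K^3\zeta a+1)\le a/(4K).$$

Since $|S|\ge a/K$, the fraction of pairs $(i,j)$ that contain an exception is at most $1/4+Lk^2/K<1/2$. The median therefore satisfies

$$|\widehat c-\mu_l|_\infty\le\lambda\big/\sqrt{\min_j|I_j|}\le\Delta/8. \tag{9}$$

In particular, $|J|\,|\widehat c-\mu_l|_\infty\le\sqrt2\,\lambda\sqrt{|J|}$ for each interval $J$ of a window.

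It follows that no exception-free pair is flagged, so at most $a/(4K)$ rows have $Lk^2$ or more flags. It also follows, using (2), that an unflagged pair has at most $\Lambda\sqrt{|J|}$ exceptions in each such interval, where $\Lambda=6\lambda/\Delta$.

**Step 5.** Apply Lemma A3 to $S_j\times I_j$ as it stood before the columns selected in Step 4 were deleted. Summing (5) dyadically shows that at most $C\Lambda\sqrt{ab\log n/D}$ columns have $D$ or more exceptions. This is less than $q$ for some $D=\widetilde O(1+a/b)$. By (8), every column of the leaf has at most

$$D^*=\widetilde O(\sqrt a+a/b)$$

exceptions. Now sum $2D\nu(D)$ over the powers of two up to $D^*$. By (5), the number of exceptions in the leaf is

$$\widetilde O\big(\sqrt{abD^*}\big)=\widetilde O\big(a^{3/4}b^{1/2}+a\big). \tag{10}$$

In a relay-free model, (6) improves this to

$$\widetilde O\big(D^*\sqrt b+a\big)=\widetilde O(a+b). \tag{11}$$

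**The recursion.** Every child has at most $a/K$ rows or at most $2b/K$ columns. Its area is thus at most $2ab/K$, and no nonempty node has depth greater than $H$. The children of one piece have load at most $Lk^2+3$. So the children of one node have load at most

$$\omega=(Lk^2+3)\,w_{\mathcal M}(M^V).$$

Since $M^V$ is a fixed power of $K$, tileability lets us choose $K$ with $\omega\le(K/2)^{\eta/4}$. The nodes at depth $j\le H$ then have load at most $\omega^j\le n^{\eta/2}$. No run aborts, and over the nodes of a run,

$$\sum a\le(H+1)n^{\eta/2}N,\qquad\sum b\le(H+1)n^{\eta/2}T. \tag{12}$$

A node has boundedly many leaves, and an abandoned node has at most $(a+b)\log^5n$ cells. Moreover,

$$\sum a^{3/4}b^{1/2}\le N^{1/4}\Big(\sum a\Big)^{1/2}\Big(\sum b\Big)^{1/2}.$$

By (10) and (12), the exceptions in leaves and the cells of abandoned nodes, over all runs, number

$$\widetilde O\big(n^{\eta/2}(N+T+N^{3/4}T^{1/2})\big).$$

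By (11), the last term can be omitted in the relay-free case.

A cell stays live throughout a run with probability $(1-\pi)^{5(H+1)}$, which is bounded away from zero. With probability $1-O(n^{-2})$, every cell does so in some run. It then lies in a leaf or an abandoned node. By (2) and (9), two leaves receive the same estimated label exactly when their attached labels agree. The excluded events contribute $O(1)$ to the risk, so both risk bounds follow.

Finally, the enumeration in Step 2 has bounded size, and a node costs $O(a^2b+ab^2)=O(n^2a)$ operations. The abort rule enforces (12) on every input. All runs and the final labeling therefore cost $O(n^4)$. ∎

### Appendix A.4. Proof of Theorem 3

There are finitely many pairs of labels, so one pair $(l,l')$ serves for all orders. Let $Q_l$ be the law of $(z_{it},y_{it})$ under label $l$ in the reference design. The Laplace density gives $Q_{l'}\le2Q_l$, so $2Q_l-Q_{l'}$ is a probability law, which can be sampled by rejection. Replace a bit equal to one by a draw from $Q_{l'}$, and a zero by a draw from $2Q_l-Q_{l'}$. A fair bit then becomes a draw from $Q_l$.

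Fix $0<\delta<\min(\eta,1)/2$, and put $r=\lfloor\sqrt N\rfloor$ and $u=\lfloor N^{1/2-\delta}\rfloor$. Choose disjoint row sets $S_1,\dots,S_r$ of size $u$ uniformly at random. Independently choose column sets $I_1,\dots,I_r$ of size $v$ as follows.

- In case (i), form $r$ consecutive windows of length $T'=\lfloor T/r\rfloor$, and put $v=\lfloor(T')^{1/2-\delta}\rfloor$. Choose the $I_j$ independently, with $I_j$ uniform in the $j$th window.
- In case (ii), put $v=u$ and choose disjoint sets $I_j$ uniformly.

Let $B$ equal $l'$ on $\bigcup_jS_j\times I_j$ and $l$ elsewhere. This is a sub-pattern of a sufficiently long relay in case (i), and of a sufficiently long rotation in case (ii). To see this, repeat row $j$ to form $S_j$, and repeat an unused row for the remaining individuals. In a relay, every word of length at most $k$ in $e_j,e_0$ is a subsequence of $(e_je_0)^k$. In a rotation, take one column per round, using the column of an omitted row for $e_0$. Thus $B\in\mathcal M$.

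An estimator contradicting the theorem would have risk $o(ruv)$. We use it to build a test.

Choose $j$ uniformly, and generate the other $r-1$ rectangles. Let $U$ be the set of rows that they do not use. Let $J$ be the $j$th window in case (i), and the set of columns that they do not use in case (ii). Then $|U|\sim N$, and the sizes $|U|,|J|,u,v$ satisfy the conditions of (PB). Put the input matrix on $U\times J$, ones on the generated rectangles, and fair bits elsewhere. Convert the bits to observations and compute $\widehat B$.

For every $i\in U$, $t\in J$ and label $c$, form

$$\widehat S=\{i'\in U:\widehat B_{i't}=c\},\qquad\widehat I=\{t'\in J:\widehat B_{it'}=c\}.$$

Declare a planted submatrix if, for some choice, $u/2\le|\widehat S|\le2u$, $v/2\le|\widehat I|\le2v$, and at least three quarters of the input bits on $\widehat S\times\widehat I$ are ones. For an input of fair bits, the probability that any such rectangle exists is at most

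$$(n+1)^{2u+2v}e^{-uv/32}\to0 .$$

For a planted input, the rectangles and observations have exactly the law described above, and $j$ is independent of them. Fix an optimal matching of the estimated and true labels. The sets $S_1,\dots,S_r$ are disjoint, so the expected number of errors in the rows of $S_j$ is $o(uv)$. The same holds for the columns of $I_j$.

With probability tending to one, some $i\in S_j$ therefore has at most $v/10$ errors, and some $t\in I_j$ has at most $u/10$. For these indices and the label matched to $l'$,

$$|\widehat S\triangle S_j|\le u/10,\qquad|\widehat I\triangle I_j|\le v/10 .$$

At least a fraction $0.81$ of $\widehat S\times\widehat I$ is then planted, and the test succeeds. This contradicts (PB). ∎

### Appendix A.5. Proof of Theorem 5

The last assertion follows from the first and Theorems 2 and 3. For the first, it suffices to treat patterns with two labels. Indeed, closure under merging puts the indicator pattern of each label in $\mathcal M$, and the common refinement of $L$ tilings has load at most the product of their loads.

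Call the two labels 0 and 1. Suppose that relays of order $k$ are excluded, and put $r=k(2k+1)$. A row *alternates* on a set of $r$ columns if its labels alternate along that set. For $c\in\{0,1\}$, a *$c$-system* of size $h$ consists of rows $i_1,\dots,i_h$ and $r$-sets $A_1,\dots,A_h$ such that $i_p$ alternates on $A_p$ and equals $c$ on every other $A_{p'}$.

By the scanning observation, a system of size $k$ gives its rows disjoint intervals, each with $2k+1$ alternating entries. These contain a relay of order $k$. So all systems have size less than $k$.

Define the *rank* of a rectangle as the largest size of a 0-system plus the largest size of a 1-system. It is less than $2k$ and does not increase on sub-rectangles. Let $w_h(n)$ be the largest value of $w(B)$ over two-label patterns of the model with rank at most $h$ and both sides at most $n$. At rank zero, every row has fewer than $r$ breaks, so $w_0(n)=O(\log 2n)$ by Examples 1 and 2. We will show that, for every integer $K\ge2$ and every $h\ge1$,

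$$w_h(n)\le C_K\,n^{\log2/\log K}\,w_{h-1}(n). \tag{13}$$

Since the rank is bounded and $K$ is arbitrary, this proves tileability.

Consider a rectangle of rank at most $h$ with $a\ge2kK$ rows. We claim that it can be partitioned into at most $C_K$ rectangles of rank less than $h$ and a family of *small* rectangles. The small rectangles have at most $a/K$ rows each and have load at most two. Iterating the claim on the small rectangles gives (13), since a rectangle with fewer than $2kK$ rows has a tiling of bounded load.

To prove the claim, put $\sigma=1/(4krK)$ and $\delta=\sigma/(2rK)$. We maintain *active* rectangles with pairwise disjoint row sets and pairwise disjoint column sets, starting with the whole rectangle. In an active rectangle $S\times I$, call a column *balanced* if each label occurs in it at least $\sigma a$ times.

Suppose that a row $i\in S$ alternates on a set $A$ of balanced columns that pairwise differ in at most $\delta a$ rows of $S$. Let $S^c$ be the set of rows equal to $c$ throughout $A$, and let $I^c$ be the set of columns where row $i$ equals $c$. Set aside the at most $r\delta a$ rows outside $S^0\cup S^1$. Every $c$-system in $S^c\times I^c$ can be extended by $(i,A)$, so this rectangle has rank less than $h$. Replace $S\times I$ by the two active rectangles $S^0\times I^1$ and $S^1\times I^0$.

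Each new active rectangle has at least $(\sigma-r\delta)a\ge\sigma a/2$ rows. The operation can therefore be performed at most $2/\sigma$ times, and at most $2r\delta a/\sigma=a/K$ rows are set aside. Remove these rows from all the rectangles formed. Together with all the columns, they make one small rectangle.

Now consider an active rectangle in which the operation is no longer possible. By Lemma A1, its balanced columns split into at most $(\delta/2)^{-V}$ sets, within each of which any two columns differ in at most $\delta a$ rows. No row alternates inside such a set, so these sets give rectangles of rank zero.

Split the unbalanced columns into two sets, indexed by a label $c$ such that $1-c$ occurs fewer than $\sigma a$ times in each column. In either set, let every row that alternates mark $r$ columns on which it does so. Join two such rows if one has label $1-c$ in a column marked by the other. The average degree is at most $2r\sigma a$, and an independent set is a $c$-system. By Turán's theorem, at most $k(2r\sigma a+1)\le a/K$ rows alternate. They give a small rectangle, and the remaining rows give a rectangle of rank zero.

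Because the active rectangles share no lines, every line meets at most two small rectangles. The number of other rectangles is bounded in terms of $K$ and the model. This proves the claim. ∎

### Appendix A.6. Proofs of Corollaries 1 and 2

For Corollary 1, let $n_l$ be the size of true block $l$. By Hoeffding's inequality, with probability $1-O(n^{-2})$, the criterion on this block is within $C\sqrt{NT\log n}$ of $n_l\Psi(\alpha_l-\theta)$ for every label and every net point. The criterion on the matched estimated block differs from it by at most $\operatorname{err}(\widehat B,B)$. Comparing its minimizer with the net point nearest to $\alpha_l$ gives

$$c_0n_l\|\widehat\alpha_l-\alpha_l\|^2\le2\operatorname{err}(\widehat B,B)+2C\sqrt{NT\log n}+C_0 .$$

Sum over $l$, and note that each misclassified cell contributes at most $4C_0^2$. The excluded event contributes $O(1)$. ∎

For Corollary 2, Example 1 and Theorems 1–3 give everything once the lower bound in (i) is proved. That bound also covers $\kappa\le1/2$ and $\kappa\ge3/2$ in (iii).

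Use the reference design. Give label 1 to every cell outside one line of length $n$, and give independent fair labels 1 and 2 to the cells of that line. All these patterns belong to $\mathcal S(2,0)$. From any estimator, guess label 1 on this line where it outputs its most frequent label, and guess label 2 elsewhere.

If $\operatorname{err}<NT/10$, the most frequent estimated label is the one matched to 1, so there are at most $\operatorname{err}$ wrong guesses. Otherwise there are at most $n\le NT/10\le\operatorname{err}$ wrong guesses. By independence, each guess is wrong with probability at least $\frac12\int\min(dQ_1,dQ_2)\ge\frac14$. The risk is therefore at least $n/4$. ∎
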